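\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_{N,s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Smallest Well-Conditioned Isometric Embeddings\\ of Subspace Projection Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection matrices of $s$ dimensional subspaces of $\R^N$, $s\le N/2$, form a manifold of dimension $d=s(N-s)$ and radius $\sqrt{d/N}$. Shen and Gu proved that its condition number, the reciprocal of its reach, is $\sqrt2$, and deduced a restricted isometry property (RIP) from $O(d\log N)$ measurements. We study all smooth isometric embeddings of this manifold. None has a smaller condition number, but the same condition number is possible in a ball of radius less than $\sqrt{3/2}$, whatever $N$ and $s$ are. The least squared radius is exactly the value of a linear program in $s$ variables. We solve this program in closed form when $N\ge4s$, and also when $N\ge 2s+3$ and $s\ge30$. For every larger bound on the condition number, we find the least radius up to a factor $1+O(1/N+1/s^2)$. When $d$ is even, the lower bound in this estimate holds for every smooth embedding that does not shorten curves. Finally, the RIP of the optimal embedding, with fixed small distortion, takes $\Theta(d\log 2s)$ measurements. Hence the logarithm in the bound of Shen and Gu cannot be reduced below order $\log s$ by an argument based only on the intrinsic geometry and the condition number.
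\end{abstract}

\section{Introduction}
\label{sec:intro}

A signal that ranges over a manifold has to be represented by a vector before it can be measured or transmitted. Two lengths describe such a representation. Its reach $\tau$ is the noise level below which every perturbed vector has a unique nearest point on the manifold, and $1/\tau$ is called the condition number. Its radius $R$ determines the peak power. Keeping both $1/\tau$ and $R$ small without contracting the manifold is a classical design goal in analog coding \cite{VC}.

For subspaces, the usual representation is the projection matrix. It places the Grassmann manifold, of dimension $d=s(N-s)$, on a sphere of radius $\sqrt{d/N}$ \cite{CHS}, and for $N\ge17$ it has the least ambient dimension among equivariant embeddings \cite{LY}. Shen and Gu \cite{SG} found that its condition number is $\sqrt2$. The ratio $R/\tau$ is therefore at least $\sqrt s$ when $s\le N/2$.

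The condition number also governs random compression of manifolds \cite{BW,EW}. In this way \cite{SG} obtained the restricted isometry property (RIP) of projection matrices from $O(d\log N)$ measurements. For the projection matrices themselves, the logarithm can be removed by using low rank instead \cite{CP}. General lower bounds in terms of volume and reach are given in \cite{IST}; they lose a factor of order $(R/\tau)^2$.

The closest earlier work concerns the normal curvature, which is the local part of the condition number. Gromov constructed $d$ dimensional tori in the unit ball with normal curvature $\sqrt{3d/(d+2)}$ \cite{G1}. He also showed that the product of radius and normal curvature can be brought below $\sqrt3$ for general isometric immersions, in the limit where the radius tends to zero and the curvature to infinity \cite{G2}. Petrunin proved that these tori, and the Veronese projective planes, are optimal among all immersions \cite{P1,P2}. The product of a sphere and a circle is treated in \cite{CL}, and the limiting reach of Gaussian embeddings in \cite{AKTW}. To our knowledge, the sharp relation between radius and reach was not known for Grassmann manifolds with $s\ge2$.

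In this work we determine how small a ball can hold an isometric copy of the manifold of projection matrices whose condition number is still $\sqrt2$. The optimal copies are linear in the minors of the projection matrix. We then treat larger condition numbers, and show that the optimal copy needs a number of measurements of order $d\log2s$.

\section{Main result}
\label{sec:main}

Let $\PP$ be the set of orthogonal projection matrices of rank $s$ in $\R^{N\times N}$, with the Riemannian metric $g$ induced by the Frobenius norm. Since $P\mapsto I-P$ is an isometry, we assume throughout that
\[
N\ge3,\qquad 1\le s\le N/2,\qquad t=N-s,\qquad d=st.
\]
The letters $c$ and $C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
A smooth embedding $F$ of $\PP$ into a Euclidean space of any finite dimension is \emph{isometric} if it preserves the length of every tangent vector, and \emph{expanding} if it shortens none. Its \emph{radius} is the radius of the smallest ball containing its image, and its \emph{condition number} is the reciprocal of the reach of its image. We write $R_{N,s}(\kappa)$ for the infimum of the radii of isometric embeddings with condition number at most $\kappa$.
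\end{definition}

\begin{remark}
An isometric embedding preserves geodesic distances. It need not preserve $\|P-Q\|_F$, and it is not assumed to be linear, polynomial or equivariant.
\end{remark}

Put
\[
\lambda_j=j(N+1-j)\quad(0\le j\le s),\qquad \bar\lambda=\frac{2d+N+2}{3}.
\]
The $\lambda_j$ are strictly increasing, and
\begin{equation}\label{eq:lambda}
\bar\lambda-\lambda_1=\tfrac23(s-1)(t-1),\qquad \lambda_s-\bar\lambda=\tfrac13(s-1)(t+2).
\end{equation}

\begin{theorem}\label{thm:exact}
No isometric embedding of $\PP$ has condition number less than $\sqrt2$. The infimum $R_{N,s}(\sqrt2)$ is attained, it is less than $\sqrt{3/2}$, and its square is the value of the linear program \eqref{eq:LP} below.

For $s\ge2$, let $1\le j<s$ be the index with $\lambda_j\le\bar\lambda<\lambda_{j+1}$. Then
\begin{equation}\label{eq:exact}
R_{N,s}(\sqrt2)^2\ \ge\ d\,\frac{\lambda_j+\lambda_{j+1}-\bar\lambda}{\lambda_j\lambda_{j+1}}.
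\end{equation}
Equality holds if $N\ge4s$, and also if $N\ge2s+3$ and $s\ge30$.
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
(i) Let $F$ be an embedding of $\PP$ with radius $R$ and condition number at most $\kappa$. Suppose that $F$ is isometric, or that $F$ is expanding and $d$ is even. Then
\begin{equation}\label{eq:lower}
R^2\ \ge\ \frac{3d}{(d+2)\kappa^2+N-2}.
\end{equation}
(ii) Let $\kappa\ge\sqrt2$, $\nu=(s\kappa^2+1)/3$ and $n=\lfloor\nu\rfloor$. Then
\begin{equation}\label{eq:upper}
R_{N,s}(\kappa)^2\ \le\ \frac{s(2n+1-\nu)}{n(n+1)}\ <\ \frac3{\kappa^2}.
\end{equation}
Consequently, uniformly in $N$, $s$ and $\kappa\ge\sqrt2$,
\begin{equation}\label{eq:asym}
R_{N,s}(\kappa)^2=\frac{3s}{s\kappa^2+1}\left(1+O\Big(\frac1N+\frac1{s^2\kappa^4}\Big)\right).
\end{equation}
\end{theorem}

We say that a map $\A$ has the RIP with constant $\varepsilon$ on the image of $F$ if
\[
1-\varepsilon\le\frac{|\A(F(P))-\A(F(Q))|}{|F(P)-F(Q)|}\le1+\varepsilon\qquad\text{for all }P\ne Q.
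\]

\begin{theorem}\label{thm:rip}
(i) There is an embedding $F$ attaining $R_{N,s}(\sqrt2)$ with the following property. Let $0<\varepsilon\le1/6$ and $L=(1+\varepsilon)/(1-\varepsilon)$. Let $\A$ be a matrix with $m\ge C\varepsilon^{-2}d\log2s$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $1-2\mathrm e^{-c\varepsilon^2m}$, $\A$ has the RIP with constant $\varepsilon$ on the image of $F$, and $(1-\varepsilon)^{-1}\A F$ is an expanding embedding into $\R^m$ with condition number at most $L\sqrt2$ and radius at most $L\,R_{N,s}(\sqrt2)$.

(ii) Let $F$ be any expanding embedding of $\PP$ whose radius and condition number are at most $2$. If a map into $\R^m$, linear or not, has the RIP with constant $1/2$ on the image of $F$, then $m\ge c\,d\log2s$.
\end{theorem}

The three proofs are given in section \ref{sec:proof}.

Combining \eqref{eq:lower} with $\kappa\ge\sqrt2$ shows that every isometric embedding satisfies
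\begin{equation}\label{eq:ratio}
\frac R\tau\ge\sqrt{\frac{6d}{2d+N+2}}.
\end{equation}
This is attained for infinitely many ranks. If $s=3a$ and $N=6a^2+6a-2$ with an integer $a\ge2$, then $N\ge4s$ and $\bar\lambda=\lambda_{2a}$, so Theorem \ref{thm:exact} gives equality in \eqref{eq:ratio}. When $a$ is even, so is $d$, and the radius is then optimal among all expanding embeddings with condition number at most $\sqrt2$. For $(N,s)=(34,6)$, the optimal squared radius is $42/31$, against $84/17$ for the projection matrices.

Theorem \ref{thm:rip} locates the limit of the approach in \cite{SG}. The optimal copy has the same dimension, volume, geodesic covering numbers and condition number as $\PP$, and yet it needs $c\,d\log2s$ measurements. If $s\ge N^\gamma$ for a fixed $\gamma>0$, this is the order $s(N-s)\log N$ obtained there. Taking the identity map in (ii) also shows that $d\log2s$ is the right order for the ambient dimension of an expanding embedding with nearly optimal radius and condition number.

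\section{Manifolds of Compound Projection Matrices}
\label{sec:manifold}

The compound matrix $\wedge^jP$ is the matrix of all $j\times j$ minors of $P$. The case $s=2$ already shows why it is useful. The map
\[
P\mapsto\Big(\sqrt{1/3}\,P,\ \sqrt{2/3}\,{\wedge^2P}\Big)
\]
has squared norm $4/3$, whereas $\|P\|_F^2=2$. We shall see that it is isometric and still has condition number $\sqrt2$.

We use the following standard facts \cite{CHS,Wong,JC}. Let $b_1,\dots,b_N$ be the standard basis, and for $\theta\in\R^s$ let $P_\theta$ project onto the span of the vectors $\cos\theta_i\,b_i+\sin\theta_i\,b_{s+i}$.
\begin{itemize}
\item Each pair $(P,Q)$ is conjugate under $O(N)$ to a pair $(P_0,P_\theta)$, where $\theta\in[0,\pi/2]^s$ lists the principal angles. The geodesic distance is $\sqrt2\,|\theta|$.
\item Unit speed lines in $\R^s$ are mapped to geodesics of speed $\sqrt2$, and every geodesic is conjugate to the image of a line through the origin. Varying one $\theta_i$ gives a closed geodesic of length $\sqrt2\,\pi$.
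\item The curvature operator of $g$ is nonnegative, and the scalar curvature is $\Sc_g=d(N-2)/2$.
\end{itemize}
Write $u_i=\sin^2\theta_i$, and let $\sigma_r$ be the $r$th elementary symmetric polynomial. Then
\begin{equation}\label{eq:compound}
\langle\wedge^jP,\wedge^jQ\rangle=\mathrm{tr}\,{\wedge^j}(PQ)=\sigma_j(1-u_1,\dots,1-u_s).
\end{equation}
In particular, each $\sigma_r(u)$ is a smooth function of $(P,Q)$.

\subsection{A criterion for the condition number}

The normal curvature of an immersion in a given direction is the Euclidean acceleration of the unit speed geodesic in that direction. It can be read off from chords, since a unit speed curve $\gamma$ satisfies
\begin{equation}\label{eq:taylor}
|\gamma(\ell)-\gamma(0)|^2=\ell^2-\tfrac1{12}|\gamma''(0)|^2\ell^4+O(\ell^5).
\end{equation}

\begin{lemma}\label{lem:reach}
Let $F$ be a smooth immersion of a closed connected manifold, let $\dist$ be the geodesic distance of the induced metric, and let $r>0$. The following are equivalent.
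\begin{enumerate}
\item[(a)] $F$ is an embedding with reach at least $r$.
\item[(b)] $|F(p)-F(q)|\ge2r\sin\min\{\dist(p,q)/(2r),\ \pi/2\}$ for all $p,q$.
\item[(c)] All normal curvatures are at most $1/r$, and $|F(p)-F(q)|\ge2r$ whenever $\dist(p,q)\ge\pi r$.
\end{enumerate}
The curvature bound alone implies the inequality in (b) for $\dist(p,q)\le\pi r$.
\end{lemma}

\begin{proof}
The equivalence of (a) and (b) is the metric characterization of the reach by Boissonnat, Lieutier and Wintraecken \cite[Theorem 1]{BLW}. By \eqref{eq:taylor}, (b) implies (c). Conversely, suppose that a unit speed curve of length $\ell\le\pi r$ has acceleration at most $1/r$. Its tangent at distance $x$ from the midpoint makes an angle at most $x/r$ with the tangent at the midpoint. Its chord is therefore at least $2\int_0^{\ell/2}\cos(x/r)\,\mathrm dx=2r\sin(\ell/(2r))$. This proves the last assertion, and shows that (c) implies (b).
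\end{proof}

\subsection{Eigenfunction embeddings of $\PP$}

For $0\le j\le s$, define
\begin{equation}\label{eq:phi}
\phi_j(P,Q)=\sum_{r=0}^j(-1)^r\sigma_r(u)\prod_{i=0}^{r-1}\frac{\lambda_j-\lambda_i}{(s-i)(t-i)}.
\end{equation}
These functions form a basis of the symmetric polynomials that are affine in each $u_i$. They are special cases of the zonal functions of James and Constantine \cite{JC}. We verify the properties that we need.

\begin{lemma}\label{lem:eigen}
In either variable, $\Delta\phi_j=-\lambda_j\phi_j$. There is a smooth $O(N)$-equivariant map $G_j:\PP\to\mathrm{End}(\wedge^j\R^N)$ such that $\langle G_j(P),G_j(Q)\rangle=\phi_j(P,Q)$.
\end{lemma}

\begin{proof}
Put $q=N-2s$. The variables $u$ have density proportional to
\[
J=\prod_{i<l}|u_i-u_l|\prod_iu_i^{(q-1)/2}(1-u_i)^{-1/2},
\]
and the Laplacian acts on functions of $u$ by $\Delta f=J^{-1}\sum_i\partial_i\big(2u_i(1-u_i)J\,\partial_if\big)$; see \cite{JC}. Since $\partial_i^2\sigma_r=0$,
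\[
\Delta\sigma_r=\sum_i\big(q+1-(q+2)u_i\big)\partial_i\sigma_r
+2\sum_{i<l}\big((1-u_i-u_l)\sigma^{il}_{r-1}-u_iu_l\,\sigma^{il}_{r-2}\big),
\]
where $\sigma^{il}$ omits $u_i$ and $u_l$. The first sum is $(q+1)(s-r+1)\sigma_{r-1}-(q+2)r\sigma_r$. The remaining term is $(s-r+1)(s-r)\sigma_{r-1}-r(2s-r-1)\sigma_r$. Hence
\[
\Delta\sigma_r=(s-r+1)(t-r+1)\sigma_{r-1}-\lambda_r\sigma_r,
\]
and substitution in \eqref{eq:phi} gives the first claim.

By \eqref{eq:compound}, $\langle\wedge^jP,\wedge^jQ\rangle=\sum_{i\le j}\beta_i\phi_i$ with $\beta_j\ne0$. Project every coordinate of $P\mapsto\wedge^jP$ onto the eigenspace of $-\Delta$ with eigenvalue $\lambda_j$. The resulting map is equivariant, and its inner products are $\beta_j\phi_j$. Since $\phi_j(P,P)=1$, we have $\beta_j>0$, and division by $\sqrt{\beta_j}$ gives $G_j$.
\end{proof}

Let $\phi_j[k]$ be the value of $\phi_j$ when $k$ of the $u_i$ are $1$ and the others are $0$. Because $\lambda_j-\lambda_i=(j-i)(N+1-j-i)$, this is a Hahn polynomial. Its classical expression as a normalized eigenvalue of the Johnson scheme \cite{Delsarte}, \cite[Section 3.2]{BI} is
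\begin{equation}\label{eq:eberlein}
\phi_j[k]={}_3F_2(-k,-j,j-N-1;-s,-t;1)
=\frac{\sum_i(-1)^i\binom ji\binom{s-j}{k-i}\binom{t-j}{k-i}}{\binom sk\binom tk}.
\end{equation}

\subsection{Embeddings with condition number $\sqrt2$}

For $w\in[0,\infty)^s$, let $F_w=(\sqrt{w_1}\,G_1,\dots,\sqrt{w_s}\,G_s)$. Its image lies on the sphere of squared radius $\sum_jw_j$ about the origin. Consider the linear program
\begin{equation}\label{eq:LP}
\begin{gathered}
\text{minimize }\sum_{j=1}^sw_j\ \text{ over }w\in[0,\infty)^s\text{ subject to}\\
\sum_jw_j\lambda_j=d,\qquad\sum_jw_j\lambda_j^2\le d\bar\lambda,\qquad
\sum_jw_j(1-\phi_j[k])\ge1\quad(3\le k\le s).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:feasible}
$F_w$ is an isometric embedding with condition number at most $\sqrt2$ if and only if $w$ is feasible for \eqref{eq:LP}.
\end{lemma}

\begin{proof}
Let $f=\frac12|F_w(P_0)-F_w(P_\theta)|^2=\sum_jw_j(1-\phi_j)$. By \eqref{eq:phi}, $f=a_1\sigma_1-a_2\sigma_2+\cdots$, where
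\[
a_1=\frac1d\sum_jw_j\lambda_j,\qquad a_2=\frac{\sum_jw_j\lambda_j(\lambda_j-\lambda_1)}{d(s-1)(t-1)}.
\]
(For $s=1$ the second term is absent.) The map is isometric exactly when $a_1=1$, which we now assume. Substitute $\theta=\ell v/\sqrt2$ with $|v|=1$. By \eqref{eq:taylor}, the squared normal curvature in this direction is
\[
2\sum_iv_i^4+6a_2\sum_{i<l}v_i^2v_l^2=2+(6a_2-4)\sum_{i<l}v_i^2v_l^2.
\]
For $s\ge2$, this is at most $2$ for all $v$ if and only if $a_2\le2/3$. By \eqref{eq:lambda}, that is the second constraint of \eqref{eq:LP}. For $s=1$, the curvature is $\sqrt2$ and the second constraint is automatic.

Assume both constraints. By Lemma \ref{lem:reach} with $r=1/\sqrt2$, it remains to decide whether $f\ge1$ on
\[
\Omega=\{\theta\in[0,\pi/2]^s:\ |\theta|\ge\pi/2\}.
\]
This set contains every nonzero vertex of the cube. At vertices with one or two nonzero entries, $f$ equals $1$ or $2-a_2\ge4/3$. At the other nonzero vertices, $f\ge1$ is the last group of constraints. These constraints are therefore necessary.

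Suppose that they hold but $\min_\Omega f<1$. The last assertion of Lemma \ref{lem:reach} gives $f\ge1$ when $|\theta|=\pi/2$, so every minimizer has $|\theta|>\pi/2$. If $0<u_i<1$ at a minimizer, then $u_i$ can be moved in both directions within $\Omega$. Since $f$ is affine in $u_i$, it is constant along that line, and we can raise $u_i$ to $1$ to obtain another minimizer. Repeating this leads to a nonzero vertex with $f<1$, a contradiction.
\end{proof}

The next lemma shows that the maps $F_w$ are the only competitors that need to be considered.

\begin{lemma}\label{lem:average}
Every isometric embedding $F$ of $\PP$ has condition number at least $\sqrt2$. If equality holds and $F$ has radius $R$, then \eqref{eq:LP} has a feasible point with $\sum_jw_j\le R^2$.
\end{lemma}

\begin{proof}
By Fenchel's theorem, a closed curve in Euclidean space has total curvature at least $2\pi$, with equality only for plane convex curves \cite{Milnor}. Apply it to the image of a closed geodesic of length $\sqrt2\,\pi$. Some normal curvature is at least $\sqrt2$, which proves the first claim. If the condition number is $\sqrt2$, each such image is planar with constant curvature, so it is a round circle.

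Center the enclosing ball at the origin, and average over the Haar probability measure:
\[
K(P,Q)=\int_{O(N)}\langle F(OPO^\T),F(OQO^\T)\rangle\,\mathrm dO.
\]
By the preceding paragraph, $K(P_0,P_\theta)$, as a function of one $\theta_i$, is a combination of $1$, $\cos2\theta_i$ and $\sin2\theta_i$. By invariance, it is even in each $\theta_i$ and symmetric in them. It is thus a symmetric polynomial that is affine in each $u_i$, and so $K=\sum_{j=0}^sw_j\phi_j$.

Both $K$ and $\phi_j$ are positive semidefinite kernels, and hence so is their product. Eigenfunctions with different eigenvalues are orthogonal, so $w_j\iint\phi_j^2=\iint K\phi_j\ge0$. Thus $w_j\ge0$, and $\sum_{j=0}^sw_j=K(P,P)\le R^2$. With $w=(w_1,\dots,w_s)$,
\[
|F_w(P)-F_w(Q)|^2=\int_{O(N)}|F(OPO^\T)-F(OQO^\T)|^2\,\mathrm dO.
\]
It follows that $F_w$ is isometric and inherits from $F$ condition (b) of Lemma \ref{lem:reach} with $r=1/\sqrt2$. By Lemma \ref{lem:feasible}, $w$ is feasible.
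\end{proof}

\begin{remark}\label{rem:standard}
The projection matrices correspond to the feasible point $w=(d/N,0,\dots,0)$, for which $f=\sigma_1$. When $s\ge2$, it satisfies the second and third groups of constraints strictly, so trading some of $w_1$ for $w_2$ lowers the objective. The projection matrices attain $R_{N,s}(\sqrt2)$ only when $s=1$.
\end{remark}

\subsection{Scalar curvature of expanding embeddings}

For expanding embeddings the induced metric is unknown, and averaging no longer preserves the curvature bound. We use instead the following integral form of the comparison theorem of Goette and Semmelmann \cite{GS}. The argument is theirs, and we recall it because we need this form.

\begin{lemma}\label{lem:dirac}
Let $d$ be even, let $M$ be the oriented Grassmann manifold, which doubly covers $\PP$, and let $h\ge g$ be a smooth metric on $M$. There is a Lipschitz function $f\not\equiv0$ such that, with gradient and volume taken in $h$,
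\begin{equation}\label{eq:spectral}
\int_M\big(4|\nabla f|^2+\Sc_hf^2\big)\le\frac{d(N-2)}2\int_Mf^2.
\end{equation}
\end{lemma}

\begin{proof}
The tensor product $S_h\otimes S_g$ of the local spinor bundles of the two metrics is globally defined. Let $D$ be the Dirac operator of $h$ twisted by $S_g$, with the product grading. For $h=g$ it is the de Rham operator, so by homotopy invariance its index is $\pm\chi(M)$. This is nonzero, since $SO(s)\times SO(t)$ has the same rank as $SO(N)$ when $d$ is even. Hence $D\psi=0$ for some $\psi\not\equiv0$.

Write the nonnegative curvature operator of $g$ at a point as $\sum_\alpha\omega_\alpha\otimes\omega_\alpha$, with two-forms $\omega_\alpha$. Let $X_\alpha$ and $Y_\alpha$ be Clifford multiplication by $\omega_\alpha$ on $S_h$ and on $S_g$. They commute and are skew-adjoint. The Lichnerowicz formula reads
\[
D^2=\nabla^*\nabla+\tfrac14\Sc_h\pm\tfrac12\sum_\alpha X_\alpha Y_\alpha,
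\]
with a sign fixed by conventions. The Bianchi identity $\sum_\alpha\omega_\alpha\wedge\omega_\alpha=0$ gives
\[
-\sum_\alpha X_\alpha^2=\sum_\alpha|\omega_\alpha|_h^2\le\sum_\alpha|\omega_\alpha|_g^2=-\sum_\alpha Y_\alpha^2=\tfrac12\Sc_g.
\]
Since $(X_\alpha\mp Y_\alpha)^2\le0$, the last term of the Lichnerowicz formula is at least $-\frac14\Sc_g$. Integrate against $\psi$ and use $|\nabla|\psi||\le|\nabla\psi|$ to obtain \eqref{eq:spectral} with $f=|\psi|$.
\end{proof}

\section{Proof of Main Result}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The feasible set of \eqref{eq:LP} is compact, and it is nonempty by Remark \ref{rem:standard}. Lemmas \ref{lem:feasible} and \ref{lem:average} give the first paragraph of the theorem, apart from the bound $\sqrt{3/2}$. That bound is the case $\kappa=\sqrt2$ of \eqref{eq:upper}, which is proved independently below.

Let $s\ge2$. Every feasible $w$ satisfies
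\[
0\le\sum_iw_i(\lambda_i-\lambda_j)(\lambda_i-\lambda_{j+1})
\le d\bar\lambda-d(\lambda_j+\lambda_{j+1})+\lambda_j\lambda_{j+1}\sum_iw_i,
\]
which is \eqref{eq:exact}. Since $\lambda_j\le\bar\lambda<\lambda_{j+1}$, there is a $w\ge0$ supported on $\{j,j+1\}$ that satisfies the first two constraints with equality. It makes both inequalities above tight. We must show that it satisfies the remaining constraints. By the Cauchy--Schwarz inequality $\sum_iw_i\ge d/\bar\lambda$, so it suffices to prove
\begin{equation}\label{eq:goal}
\phi_i[k]\le\xi:=1-\frac{\bar\lambda}d=\frac13\Big(1-\frac1s-\frac1t-\frac2{st}\Big)
\qquad(i\in\{j,j+1\},\ 3\le k\le s).
\end{equation}
There is nothing to prove for $s=2$.

Let $A$ and $B$ be independent uniform $k$-element subsets of $\{1,\dots,s\}$ and $\{1,\dots,t\}$, and let $I=\{1,\dots,i\}$. Formula \eqref{eq:eberlein} says that
\begin{equation}\label{eq:prob}
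\phi_i[k]=\E\big[(-1)^{|A\cap I|}\,\mathbf 1\{A\cap I=B\cap I\}\big].
\end{equation}
Put
\[
y_0=\Big(1-\frac js\Big)\Big(1-\frac jt\Big),\qquad
y_1=\Big(1-\frac j{s-1}\Big)\Big(1-\frac j{t-1}\Big)\le y_0.
\]
Drawing the first three elements of each set shows that both sets miss $I$ with probability at most $y_0y_1^2$. Given $A$, any other positive contribution to \eqref{eq:prob} requires $B$ to contain two prescribed elements. Thus
\begin{equation}\label{eq:two}
\phi_i[k]\le y_0y_1^2+(k/t)^2.
\end{equation}
By \eqref{eq:lambda}, the inequality $\lambda_{j+1}>\bar\lambda$ means $j(N-1-j)>\frac23(s-1)(t-1)$. Since $N-1-j\ge t$, we obtain
\begin{equation}\label{eq:y}
\begin{aligned}
y_0&=1-\frac{j(N-j)}{st}\le1-\frac23\Big(1-\frac1s\Big)\Big(1-\frac1t\Big),\\
y_1&=1-\frac{j(N-2-j)}{(s-1)(t-1)}\le1-\frac23\Big(1-\frac1t\Big).
\end{aligned}
\end{equation}

First suppose that $N\ge4s$, so that $(k/t)^2\le1/9$. If $s=3$, then $A$ cannot miss $I$, and $\phi_i[3]\le1/9<13/81\le\xi$. If $s\ge4$, then $t\ge12$, and \eqref{eq:two} and \eqref{eq:y} give
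\[
\phi_i[k]\le\frac{13}{24}\Big(\frac7{18}\Big)^2+\frac19<\frac5{24}\le\xi.
\]

Now suppose that $s\ge30$ and $t\ge s+3$. Then $\xi>0.31$ and $y_0<0.38$. If $k\le t/2$, then \eqref{eq:two} gives $\phi_i[k]\le0.38^3+0.25<0.31$.

Let $k>t/2$, so that $t<2s$. We have $j>0.24\,t$, because otherwise $y_0\ge0.52\cdot0.76>0.38$. If $t\le s+4$, we even have $j>t/3$, because otherwise $y_0\ge\frac{28}{45}\cdot\frac23>0.38$. Given $A$, the event in \eqref{eq:prob} prescribes the intersection of $I$ with the complement of $B$. This complement is a uniform set of size $t-k$, where $t-s\le t-k<t/2$. There are three cases.
\begin{itemize}
\item If the prescribed set has at least two elements, the probability is at most $1/4$.
\item If it has one element, the probability is at most $1/i<1/4$, by symmetry.
\item If it is empty, the probability is at most $(1-j/t)^{t-s}$. This is at most $(2/3)^3$ for $t-s\in\{3,4\}$, and at most $0.76^5$ for $t-s\ge5$.
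\end{itemize}
All these numbers are less than $0.31$, and \eqref{eq:goal} follows.
\end{proof}

\begin{remark}
Equality in \eqref{eq:exact} does not hold for all pairs. For $(N,s)=(8,4)$ we have $\bar\lambda=\lambda_2$, and equality would force $w$ to be supported on $\{2\}$. But $\phi_2[4]=1$, so $G_2$ identifies $P$ with $I-P$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
(i) The averaged Gauss equation and the control of the position vector follow Petrunin's treatment of tori \cite{P1}. The use of scalar curvature comparison to bound normal curvature is due to Gromov \cite{G1,G3}.

If $\kappa R>3$, then \eqref{eq:lower} is immediate, so assume that $\kappa R\le3$. Center the enclosing ball at the origin, and lift $F$ to an immersion $x$ of the oriented Grassmann manifold $M$. Let $h$ be the induced metric, $\II$ the second fundamental form and $H$ its trace. There is a function $f$ that satisfies \eqref{eq:spectral} and $\int f^2=1$: a constant will do if $F$ is isometric, and otherwise we use Lemma \ref{lem:dirac}.

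The average of $|\II(v,v)|^2$ over unit tangent vectors is $(|H|^2+2|\II|^2)/(d(d+2))$, and it is at most $\kappa^2$. The Gauss equation therefore gives
\begin{equation}\label{eq:gauss}
\Sc_h=|H|^2-|\II|^2\ge\tfrac32|H|^2-\tfrac12d(d+2)\kappa^2.
\end{equation}

Split $x=x^{\|}+x^\perp$ into tangential and normal parts. Along a unit speed geodesic, the nonnegative function $z=R^2-|x|^2$ satisfies $z''\le2\kappa R-2\le4$. A nonnegative function on $\R$ with this property satisfies $(z')^2\le8z$. Since $\nabla z=-2x^{\|}$, we get
\begin{equation}\label{eq:position}
|x|^2+\tfrac12|x^{\|}|^2\le R^2.
\end{equation}
For a constant $a$, expand $|2\nabla f+afx^{\|}|^2\ge0$ and integrate by parts, using $\mathrm{div}\,x^{\|}=d+\langle x^\perp,H\rangle$. Completing the square in $H$ and applying \eqref{eq:position}, we find
\begin{align*}
\int\big(4|\nabla f|^2+\tfrac32|H|^2f^2\big)
&\ge\int\big(2ad-a^2|x^{\|}|^2+2a\langle x^\perp,H\rangle+\tfrac32|H|^2\big)f^2\\
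&\ge\int\big(2ad-a^2|x^{\|}|^2-\tfrac23a^2|x^\perp|^2\big)f^2\\
&\ge2ad-\tfrac23a^2R^2.
\end{align*}
Take $a=3d/(2R^2)$. Together with \eqref{eq:spectral} and \eqref{eq:gauss}, this yields
\[
\frac{3d^2}{2R^2}-\frac{d(d+2)\kappa^2}2\le\frac{d(N-2)}2,
\]
which is \eqref{eq:lower}.

(ii) Write an integer $k\ge1$ as $k=as+j$ with $0\le j<s$, and define
\[
E_k(P)=\sqrt{\frac sk}\binom sj^{-1/2}(\wedge^sP)^{\otimes a}\otimes\wedge^jP.
\]
Let $(k_1,\dots,k_s)$ be a uniformly random arrangement of $j$ entries $a+1$ and $s-j$ entries $a$. By \eqref{eq:compound} and $\log\cos^2x=-x^2-x^4/6+O(x^6)$, we have $|E_k|^2=s/k$ and
\begin{align}
|E_k(P_0)-E_k(P_\theta)|^2&=\frac{2s}k\Big(1-\E\prod_i\cos^{2k_i}\theta_i\Big)\label{eq:chord}\\
&=2|\theta|^2+\frac13\sum_i\theta_i^4-\frac sk\,\E\Big(\sum_ik_i\theta_i^2\Big)^2+O(|\theta|^6).\nonumber
\end{align}
Thus $E_k$ is isometric. By \eqref{eq:taylor}, its squared normal curvature in the direction of a unit vector $v\in\R^s$ is
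\[
\frac{3s}k\,\E\Big(\sum_ik_iv_i^2\Big)^2-\sum_iv_i^4.
\]
This is an affine function of $\sum_iv_i^4\in[1/s,1]$. With $p=j/s$, its values at the two endpoints are
\[
\alpha_k=\frac{3k-1}s,\qquad\beta_k=\frac{3k}s-1+\frac{3p(1-p)}{a+p}.
\]
For $k\le s$ we have $\beta_k=2$. For $k\ge s$ we have $\beta_k\le\alpha_k$. This is clear if $p=0$, and otherwise it follows from $\max\{p,1-p\}\le1-1/s$ and $3\min\{p,1-p\}\le1+p$.

Let $\eta=\nu-n$ and $F=(\sqrt{1-\eta}\,E_n,\sqrt\eta\,E_{n+1})$. This map is isometric, and its squared normal curvatures are the corresponding weighted averages. The average of $\alpha_n$ and $\alpha_{n+1}$ is $(3\nu-1)/s=\kappa^2$. The average of $\beta_n$ and $\beta_{n+1}$ is $2$ if $n<s$, and at most $\kappa^2$ if $n\ge s$. Hence all normal curvatures are at most $\kappa$.

By \eqref{eq:chord}, the chord length of $F$ is nondecreasing in each principal angle. If two points are at geodesic distance at least $\pi/\kappa$, scale their principal angles down until the distance is exactly $\pi/\kappa$. The last assertion of Lemma \ref{lem:reach} then shows that their chord is at least $2/\kappa$. So condition (c) of that lemma holds, and $F$ has condition number at most $\kappa$. Moreover,
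\[
|F|^2=\frac{s(2n+1-\nu)}{n(n+1)},\qquad
\kappa^2|F|^2=\frac{3(\nu-\frac13)(2n+1-\nu)}{n(n+1)}\le\frac{3(n+\frac13)^2}{n(n+1)}<3.
\]
This proves \eqref{eq:upper}. Finally, the bounds \eqref{eq:lower} and \eqref{eq:upper} can be rewritten as
\[
\frac{3s}{s\kappa^2+1+(2\kappa^2+s-2)/t}\le R_{N,s}(\kappa)^2\le\frac{3s}{s\kappa^2+1}\Big(1+\frac{\eta(1-\eta)}{n(n+1)}\Big),
\]
and \eqref{eq:asym} follows from $t\ge N/2$ and $n\ge\nu/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rip}]
(i) Take $F=F_w$ for an optimal $w$. It lies on the sphere of radius $R=R_{N,s}(\sqrt2)<2$. Let $U$ be the set obtained by normalizing all points $F(P)$, all nonzero chords, and all accelerations of unit speed geodesics of $F$. We claim that $U$ has a $\delta$-net of size at most $(Cs/\delta)^{Cd}$ for every $0<\delta<1$.

Let $\rho$ be the orthogonal representation of $O(N)$ under which $F$ is equivariant, and put $\Psi(\theta)=F(P_\theta)$. Each element of $U$ is $\rho(O)z$, where $z$ is the normalization of one of the vectors
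\[
\Psi(0),\qquad D^2\Psi(0)[v,v],\qquad\int_0^1D\Psi(y\theta)[v]\,\mathrm dy.
\]
Here $|v|=1$ and $\theta=|\theta|v\in[0,\pi/2]^s$. Lines in $\R^s$ are geodesics, so the first two derivatives of $\Psi$ have bounded operator norm. These vectors are therefore $C$-Lipschitz in $(\theta,v)$. The second has norm at least $2/R$, because $F$ lies on a sphere. The third is a chord divided by $|\theta|$, and has norm at least $c/\sqrt s$ by Lemma \ref{lem:reach}(b). Hence the vectors $z$ have a $\delta$-net of size $(Cs/\delta)^{2s}$.

The vector $\rho(O)z$ depends on $O$ only through the matrix $W$ of its first $2s$ columns. Suppose that two such matrices satisfy $\|W-W'\|\le\delta<1/2$ in operator norm. Then
\[
W'W^\T+(I-W'W'^\T)(I-WW^\T)
\]
is within $2\delta$ of the identity. Its orthogonal polar factor $O'$ satisfies $O'W=W'$ and $\|O'-I\|\le4\delta$. Since $\rho$ is contained in a sum of tensor powers of order at most $2s$, we get $\|\rho(O')-I\|\le8s\delta$. By volume comparison, the matrices $W$ have a $\delta$-net of size $(3/\delta)^{2sN}$ in operator norm. The claim follows because $sN\le2d$.

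By Dudley's inequality, the Gaussian width $\omega$ of $U$ satisfies $\omega^2\le Cd\log2s$. The Gaussian matrix deviation inequality states that if $m\ge C\varepsilon^{-2}(\omega^2+1)$, then $\big||\A z|-1\big|\le\varepsilon$ for all $z\in U$ with probability at least $1-2\mathrm e^{-c\varepsilon^2m}$. Both results are in \cite[Chapters 8 and 9]{V}. This gives the RIP.

On this event, let $F'=(1-\varepsilon)^{-1}\A F$. Passing from $F$ to $F'$ multiplies the lengths of chords, and hence of tangent vectors, by factors in $[1,L]$. So $F'$ is an expanding embedding, and its radius is at most $LR$. Its second fundamental form is the normal component of $(1-\varepsilon)^{-1}\A\,\II$, where $\II$ is that of $F$. Its normal curvatures are thus at most $L/\tau$, with $\tau=1/\sqrt2$.

If two points are at geodesic distance at least $\pi\tau/L$ for $F'$, then they are at distance at least $\pi\tau/L^2$ for $F$. By Lemma \ref{lem:reach}(b), their chord under $F'$ is at least
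\[
2\tau\sin\frac\pi{2L^2}\ge\frac{2\tau}L.
\]
Here we used $L^2\le2$ and $\sin^2(\pi y/2)\ge y$ on $[1/2,1]$. By Lemma \ref{lem:reach}(c), the reach of $F'$ is at least $\tau/L$.

(ii) We count separated points, as in \cite{IST}. By Szarek's entropy estimate, in the form given in \cite{Pajor}, at least $(c\sqrt s)^d$ Frobenius balls of radius $2$ are needed to cover $\PP$. So there are at least this many points with pairwise geodesic distances at least $2>\pi/2$. Their distances do not decrease in the metric induced by $F$. By Lemma \ref{lem:reach} with $r=1/2$, their images under $F$ have pairwise Euclidean distances between $1$ and $4$.

After applying a map with RIP constant $1/2$, we obtain a $1/2$-separated subset of a ball of radius $6$ in $\R^m$. Comparing volumes gives $25^m\ge(c\sqrt s)^d$. Also $m\ge d$, since the composite map is a continuous injection of a $d$ dimensional manifold. The first inequality for large $s$, and the second for bounded $s$, give $m\ge c\,d\log2s$.
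\end{proof}

\section{Conclusion}

The condition number $\sqrt2$ found by Shen and Gu is the best possible for an isometric embedding of $\PP$, but for $s\ge2$ the radius of the projection matrices is not. Their minors give an isometric copy with the same condition number and radius less than $\sqrt{3/2}$. The least such radius is given exactly by a finite linear program, and the optimal copy needs $\Theta(s(N-s)\log2s)$ measurements for the RIP.

Some questions remain. We have solved the linear program in closed form only for $N\ge4s$, and for $N\ge2s+3$ with $s\ge30$. The bound for expanding embeddings is proved only when $s(N-s)$ is even. We also do not know whether \eqref{eq:ratio} holds for all smooth embeddings, with no assumption on the induced metric.

\end{document}
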